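# UNCOVER: OPTIMAL ONLINE VARIANCE REDUCTION WITH HIDDEN CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The COVER method of Yuan, Ying and Sayed removes the between-cluster variance $\sigma_{\rm bet}^2$ from the mean-square deviation (MSD) of constant step-size learning, provided that every sample carries its cluster label. We show that the labels are not needed. Let each label be revealed with probability $\lambda\in[0,1]$, and let the $N$ clusters overlap arbitrarily. We construct a method, UNCOVER, that converges linearly, with transient and steady-state bounds that are both free of $\sigma_{\rm bet}^2$. With no labels, step-size $\mu$ and in-cluster noise level $\sigma_{\rm in}$, its MSD is $O(N^2\mu\sigma_{\rm in}^2)$ for bounded noise and $O(N\sqrt\mu\,\sigma_{\rm in}^2)$ for noise of finite variance. Our bound covers every label rate and every noise moment of order at least two. For balanced cluster probabilities, we prove that it is optimal up to an absolute constant.

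***Index Terms*—** Online learning, Hidden clusters, Missing labels, Variance reduction, Minimax lower bound.

## 1. INTRODUCTION AND RELATED WORKS

Consider a learner that uses a stream of independent copies of a random variable $x$ to find

$$w^\star=\arg\min_{w\in\mathbb R^M}\;J(w)\triangleq\mathbb E\,Q(w;x),\tag{1}$$

where $J$ is $\nu$-strongly convex and the law of $x$ is a mixture of $N$ clusters. Stochastic gradient descent (SGD) with a small constant step-size $\mu$ settles at an MSD of order $\mu(\sigma_{\rm in}^2+\sigma_{\rm bet}^2)/\nu$. The two terms measure the gradient noise inside and between the clusters. Theorem 1 of Yuan, Ying and Sayed [1] shows that COVER converges at the rate $(1-\mu\nu)^i$ and satisfies

$$\limsup_{i\to\infty}\mathbb E\|w^\star-w_i\|^2\le 4\mu\sigma_{\rm in}^2/\nu.\tag{2}$$

COVER stores one gradient per cluster, so it must be told where each sample comes from. In this paper each label is seen only with probability $\lambda$, possibly zero. We assume no separation between clusters, so the missing labels cannot in general be recovered.

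Measure the in-cluster noise in $L_q$, where $2\le q\le\infty$, and put $T=\lceil1/(\mu\nu)\rceil$. We prove linear convergence, with an exponent of the same order $\mu\nu$, to

$$\limsup_{i\to\infty}\mathbb E\|w^\star-w_i\|^2=O\Big(\frac\mu\nu V(T)\Big),\qquad V(T)\triangleq\min\{\sigma_{\rm in}^2+\sigma_{\rm bet}^2,\ \Gamma(T)\sigma_{\rm in}^2\},\tag{3}$$

where

$$\Gamma(T)\triangleq\min\Big\{\frac1\lambda,\ \ N^2(\lambda N^2)^{-2/q},\ \ N^2\Big(\frac T{N^2}\Big)^{1/q}\Big\}\ \ge 1.\tag{4}$$

The first two entries are omitted when $\lambda=0$. However large $\sigma_{\rm bet}^2$ is, (3) gives the following bounds.

| Label rate | Noise | MSD, up to an absolute constant |
|---|---|---|
| $\lambda=1$ | $q=2$ | $\mu\sigma_{\rm in}^2/\nu$, as in (2) |
| $\frac1{N\sqrt T}\le\lambda\le\frac1{N^2}$ | any $q$ | $N^2(\lambda N^2)^{-2/q}\mu\sigma_{\rm in}^2/\nu$ |
| $\lambda=0$ | bounded | $N^2\mu\sigma_{\rm in}^2/\nu$ |
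| $\lambda=0$ | $q=2$ | $N\sqrt{\mu\nu}\,\sigma_{\rm in}^2/\nu^2$ |

**Contribution.** First, we build a gradient estimator whose error does not depend on the distances between clusters, even without labels. Second, we use it in a time-invariant recursion that attains (3) in every dimension (Theorem 1). Third, we show that (3) cannot be improved for balanced clusters, even with unlimited memory and computation (Theorem 2). In particular, the exponent in $\sqrt\mu$ and the powers of $N$ in the table are sharp.

**Related Works in the Literature.** Besides COVER, the methods S-MISO [2] and S-SAGA [3] reduce the variance of noisy finite sums. For equal weights and smoothness constant $\delta$, Kulunchakov and Mairal [4] obtain the accelerated complexity $O\big((N+\sqrt{N\delta/\nu})\log(1/\epsilon)+\sigma_{\rm in}^2/(\nu\epsilon)\big)$. All of these methods need the index of every sample they use. Running COVER on the labelled samples alone, at the same convergence speed, multiplies (2) by $1/\lambda$. This is the first entry of (4), and it diverges as $\lambda\to0$.

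The closest work without labels is that of Arjevani, Daniely, Jegelka and Lin [5]. For equally weighted finite sums with $\sigma_{\rm in}=0$, they reach accuracy $\epsilon$ with high probability from $\tilde O\big((N^2+N\sqrt{\delta/\nu})\log(1/\epsilon)\big)$ samples. Arjevani [6] had shown that order $N^2$ samples are necessary. The method of [5] counts exact repetitions of gradients and rounds their frequencies to multiples of $1/N$. We borrow this rounding idea. Noisy gradients need not repeat, however, and to our knowledge the unlabelled problem with $\sigma_{\rm in}>0$ has not been solved before.

We also use the SVRG correction [7] in its streaming form [8], inverse-probability weighting [9], farthest-first traversal [10], $\ell_1$ decoding [11, 12], and a radius update modelled on probabilistic trust-region methods [13].

## 2. PROBLEM FORMULATION

The pairs $(n_i,x_i)$ are independent copies of $(\boldsymbol n,x)$. Here $\mathbb P(\boldsymbol n=n)=p_n>0$ for $n=1,\dots,N$, and $N\ge2$. The cluster risks are $J_n(w)=\mathbb E[Q(w;x)\mid\boldsymbol n=n]$, so that $J=\sum_np_nJ_n$. We write $p_{\min}=\min_np_n$ and $\widetilde w=w^\star-w$.

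**Assumption 1** (RISK FUNCTION). *The risk $J$ is $\nu$-strongly convex, $\nabla J_n(w)=\mathbb E[\nabla Q(w;x)\mid\boldsymbol n=n]$, and for all $w_1,w_2$,*

$$\mathbb E\|\nabla Q(w_1;x)-\nabla Q(w_2;x)\|^2\le\delta^2\|w_1-w_2\|^2.\tag{5}$$

### 2.1. The Two Components of Gradient Noise

Define

$$s(w)=\nabla Q(w;x)-\nabla J_{\boldsymbol n}(w),\qquad\sigma_{\rm bet}^2=\sum_np_n\|\nabla J_n(w^\star)\|^2.$$

For a random vector $Y$, let $\|Y\|_{L_q}=(\mathbb E\|Y\|^q)^{1/q}$, with the essential supremum when $q=\infty$.

**Assumption 2** (IN-CLUSTER NOISE). *For some $q\in[2,\infty]$ and all $w$,*

$$\|s(w)\|_{L_q}^2\le\beta^2\|\widetilde w\|^2+\sigma_{\rm in}^2.\tag{6}$$

For $q=2$, these two assumptions follow from Assumptions 1 and 2 of [1], with the same $\delta,\nu,\sigma_{\rm in}$ and with $\beta=\bar\beta$.

## 3. VARIANCE-REDUCED METHOD FOR HIDDEN CLUSTERS

**Assumption 3** (HIDDEN STRUCTURE). *The learner knows $p_1,\dots,p_N$ and $\lambda$. It always observes $x_i$. It observes $n_i$ with probability $\lambda$, independently of everything else.*

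Let $S$ be the set of subset sums of $p_1,\dots,p_N$, and let $d$ be the smallest gap between distinct elements of $S$. Then $d\le p_{\min}\le1/N$, with $d=1/N$ for equal probabilities. Let $\operatorname{clip}_r$ denote projection onto the ball of radius $r$ about the origin.

### 3.1. Collapsing the clusters

The first step turns noisy clusters into near point masses. Given centers $c_1,\dots,c_L$ and a radius $r\ge0$, define

$$\psi_0(z)=z,\qquad\psi_l(z)=\psi_{l-1}(z)-\operatorname{clip}_r\big(\psi_{l-1}(z)-\psi_{l-1}(c_l)\big),\qquad\psi=\psi_L.\tag{7}$$

Lemma 1 shows that $\psi$ collapses the ball of radius $r$ around each center to a point, while moving no point by more than $Lr$.

To estimate $\nabla J(w)$, draw four blocks of $T$ samples and compute their gradients $G_j=\nabla Q(w;x_j)$. The first two blocks determine $\psi$. The third gives

$$g^\circ=\frac1T\sum_{j\in\text{block }3}\big(G_j-\psi(G_j)\big)+\hat h,\tag{8}$$

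where $\hat h$ estimates the mean of $\psi(G_j)$. There are two modes for choosing $\psi$ and $\hat h$.

**Mode L (used when $\lambda N\sqrt T\ge1$).** Let $c_n$ be the first labelled gradient of cluster $n$ in block 1. Put $k=\lfloor1/(2\lambda N^2)\rfloor$. Let $r$ be the largest value of $\|G_j-c_{n_j}\|$ among the first $k$ labelled samples of block 2, with $r=0$ if $k=0$. Build $\psi$ from $c_1,\dots,c_N$ and $r$, and set

$$\hat h=\sum_np_n\psi(c_n)+\frac1{\lambda T}\sum_{\text{labelled }j\in\text{block }3}\big(\psi(G_j)-\psi(c_{n_j})\big).\tag{9}$$

If a required labelled sample is missing, set $g^\circ=0$.

**Mode U (used when $\lambda N\sqrt T<1$).** This mode ignores all labels.

1. Take the first $k=\lceil\sqrt T\rceil$ gradients of block 1. Let $c_1$ be the lexicographically smallest. For $l=1,\dots,2N$, let $c_{l+1}$ be the one farthest from $\{c_1,\dots,c_l\}$, breaking ties lexicographically. Let $r$ be the distance from $c_{2N+1}$ to $\{c_1,\dots,c_{2N}\}$. Build $\psi$ from $c_1,\dots,c_{2N}$ and $r$.

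2. Put $\tau=4/\sqrt T$. Let $\varphi(a)$ be the element of $S$ within $2\tau$ of $a$ if there is one, and let $\varphi(a)=a$ otherwise. Our step-size condition will ensure $4\tau<d$, so this element is unique.

3. Draw $K=2000M$ independent vectors $u_l\sim\mathcal N(0,I_M)$. Let $\hat F_l$ be the empirical distribution function of $u_l^{\mathsf T}\psi(G_j)$ over block 3. Set

$$y_l=\int_{\mathbb R}\big(\mathbf 1\{t\ge0\}-\varphi(\hat F_l(t))\big)\,dt,\qquad\hat h\in\arg\min_{h'}\sum_{l=1}^K|y_l-u_l^{\mathsf T}h'|.\tag{10}$$

Since $\varphi(0)=0$ and $\varphi(1)=1$, the integral is a finite sum. The minimization is a linear program.

**Safeguard (both modes).** On block 4, compute the mean $\bar G$ and the variance $\hat v=T^{-1}\sum_j\|G_j-\bar G\|^2$. The final estimate $\hat g$ is the projection of $g^\circ$ onto the ball with center $\bar G$ and radius $2^{14}\sqrt{\hat v/T}$.

### 3.2. The recursion

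With small probability, $\hat g$ has an error that grows with $\sigma_{\rm bet}$. An adaptive radius $\rho$ keeps these errors out of the MSD.

---

**Algorithm 1. The UNCOVER method**

**Initialization:** any $w=w_0$, any $\rho=\rho_0>0$, and $T=\lceil1/(\mu\nu)\rceil$.

**Repeat:**

1. Compute $\hat g$ at $w$ from $4T$ fresh samples.
2. Starting from $z_0=w$, use $16T$ further samples to run
$$z_j=z_{j-1}-\mu\big(\nabla Q(z_{j-1};x_j)-\nabla Q(w;x_j)+\hat g\big).\tag{11}$$
3. With $z=z_{16T}$, replace $(w,\rho)$ by
$$w'=w+\operatorname{clip}_\rho(z-w),\qquad\rho'=\begin{cases}2\rho&\text{if }\|z-w\|>\rho,\\ \rho/2&\text{otherwise.}\end{cases}\tag{12}$$

**End**

---

We write $w_i$ for the value of $w$ after $i$ samples. Only $(w,\rho)$ passes from one epoch to the next. The method does not use $q$, $\beta$, $\sigma_{\rm in}$ or $\sigma_{\rm bet}$.

## 4. CONVERGENCE PROPERTY

Write $\Gamma=\Gamma(T)$ and $\eta=2^{-27}$. Throughout this section, Assumptions 1–3 hold and

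$$\mu\le\frac{c\,\nu}{\delta^2+\Gamma\beta^2},\qquad\mu\nu\le\begin{cases}c\,\lambda p_{\min}/\log(2N)&\text{in Mode L},\\ c\,d^2&\text{in Mode U},\end{cases}\tag{13}$$

where $c>0$ is a sufficiently small absolute constant. Since $\Gamma\le N^2\sqrt T$, every sufficiently small $\mu$ satisfies (13). The letter $C$ denotes absolute constants that do not depend on $c$.

Condition (13) gives $Tp_{\min}\ge\log(2N)/c$ in both modes, and $T\ge1/(cd^2)\ge N^2/c$ in Mode U. Comparing the entries of (4), we find that $\Gamma$ equals

- the first entry in Mode L with $\lambda N^2\ge1$;
- the second entry in Mode L with $\lambda N^2<1$;
- the third entry in Mode U.

**Lemma 1** (COLLAPSING MAP). *The map $\psi$ in (7) is 1-Lipschitz. For all $z$ and $l$,*

$$\|z-\psi(z)\|\le Lr,\qquad\|\psi(z)-\psi(c_l)\|\le(\|z-c_l\|-r)_+.\tag{14}$$

*Proof.* The map $y\mapsto y-\operatorname{clip}_r(y)$ is 1-Lipschitz, being the identity minus a projection onto a convex set. Its value has norm $(\|y\|-r)_+$. Hence each step of (7) is 1-Lipschitz and moves points by at most $r$. Moreover,

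$$\|\psi_l(z)-\psi_l(c_l)\|=\big(\|\psi_{l-1}(z)-\psi_{l-1}(c_l)\|-r\big)_+\le(\|z-c_l\|-r)_+,$$

and later steps do not increase this distance. ■

In Lemmas 2–4 the point $w$ is fixed, and $G=\nabla Q(w;x)$ is a fresh gradient from cluster $\boldsymbol n$. We write

$$g=\nabla J(w),\quad m_n=\nabla J_n(w),\quad s=G-m_{\boldsymbol n},\quad\varsigma=\|s\|_{L_q},\quad v=\mathbb E\|G-g\|^2.$$

**Lemma 2** (GRADIENT ERROR WITH SOME LABELS). *In Mode L, $\|g^\circ-g\|^2\le C\Gamma\varsigma^2/T$ with probability at least $1-2\eta$.*

*Proof.* Here $\lambda T\ge1/(\lambda N^2)\ge2k$. By the union bound and Chernoff's bound, a required labelled sample is missing with probability at most

$$Ne^{-\lambda p_{\min}T}+e^{-\lambda T/8}\le\eta.$$

Condition on the complementary event. It depends only on which samples are labelled and on the cluster indices in block 1. Thus $c_n$ has the law of $G$ given $\boldsymbol n=n$. The $k$ samples from block 2 are independent copies of $(\boldsymbol n,G)$, independent of the centers.

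Put $R=\|G-c_{\boldsymbol n}\|$. The triangle inequality gives $\|R\|_{L_q}\le2\varsigma$. If $k\ge1$, then $r$ is the maximum of $k$ variables exchangeable with $R$. Hence $\mathbb Er^2\le4\varsigma^2k^{2/q}$ and $\mathbb P(R>r)\le1/(k+1)$. The latter bound also holds for $k=0$. By Hölder's inequality,

$$\mathbb E(R-r)_+^2\le\mathbb E\big[R^2\mathbf 1\{R>r\}\big]\le4\varsigma^2(k+1)^{2/q-1}.$$

Given blocks 1 and 2, the estimator (8)–(9) is an average of $T$ independent terms with mean $g$. Therefore (14) gives

$$\mathbb E\|g^\circ-g\|^2\le\frac2T\Big(N^2\,\mathbb Er^2+\frac1\lambda\mathbb E(R-r)_+^2\Big).$$

If $\lambda N^2\ge1$, then $r=0$ and this is at most $8\Gamma\varsigma^2/T$. Otherwise, the inequalities $k\le1/(\lambda N^2)$ and $k+1\ge1/(2\lambda N^2)$ bound it by $24\Gamma\varsigma^2/T$. Markov's inequality completes the proof. ■

**Lemma 3** (GRADIENT ERROR WITHOUT LABELS). *In Mode U, $\|g^\circ-g\|^2\le C\Gamma\varsigma^2/T$ with probability at least $1-514\eta$.*

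*Proof.* Put $r_*=\varsigma(k/N)^{1/q}$. Since $k\le2\sqrt T$, we have $N^2r_*^2\le2\Gamma\varsigma^2$. It therefore suffices to bound the error by $CNr_*/\sqrt T$. Let $h=\mathbb E[\psi(G)\mid\text{block }1]$.

*Step 1: the radius is small.* The points $c_1,\dots,c_{2N+1}$ are pairwise at least $r$ apart. If $r>0$, each cluster contributes at most one of them with noise norm below $r/2$. So at least $N$ of the $k$ samples have $\|s_j\|\ge r/2$. For finite $q$ this gives $N(r/2)^q\le\sum_{j\le k}\|s_j\|^q$, and for $q=\infty$ it gives $r\le2\varsigma$. In both cases $\mathbb Er^2\le4r_*^2$.

By (14), the average in (8) estimates $g-h$ with mean-square error at most $16N^2r_*^2/T$. Its error is therefore at most $CNr_*/\sqrt T$ with probability at least $1-\eta$. It remains to bound $\|\hat h-h\|$.

*Step 2: most of the mass is collapsed.* Run the traversal on the $k$ samples together with $G$. Deleting one sample changes the output only if that sample is the sole occurrence of a selected value. There are at most $2N+1$ such samples. If $G$ is not one of them, it lies within $r$ of $\{c_1,\dots,c_{2N}\}$. By exchangeability, this fails with probability at most $(2N+1)/(k+1)\le3N/k$.

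Also $\mathbb P(\|s\|>r_*)\le N/k$. Hence the event

$$A=\Big\{\min_{l\le2N}\|G-c_l\|\le r\ \text{ and }\ \|s\|\le r_*\Big\}$$

satisfies $\mathbb P(A^c)\le4N/k$. Hölder's inequality gives

$$\mathbb E\big[\|s\|\mathbf 1_{A^c}\big]\le\varsigma(4N/k)^{1-1/q}\le4Nr_*/\sqrt T.\tag{15}$$

*Step 3: the effect of rounding.* Fix one of the directions $u=u_l$ and drop its index. Given block 1 and $u$, let $F$ and $F_0$ be the distribution functions of $u^{\mathsf T}\psi(G)$ and $u^{\mathsf T}\psi(m_{\boldsymbol n})$. All values of $F_0$ belong to $S$.

The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that $\mathbb P(\sup_t|\hat F-F|>\tau)\le2e^{-2T\tau^2}$, which is below $\eta$. Suppose that $\sup_t|\hat F-F|\le\tau$. Wherever $|F-F_0|\le\tau$, we have $\varphi(\hat F)=F_0$. Elsewhere, $|\varphi(\hat F)-F|\le3\tau$. Since $u^{\mathsf T}h=\int(\mathbf 1\{t\ge0\}-F(t))\,dt$, it follows that

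$$|y-u^{\mathsf T}h|\le3I,\qquad I\triangleq\int_{\mathbb R}\min\{|F(t)-F_0(t)|,\tau\}\,dt.\tag{16}$$

*Step 4: a bound on $I$.* Form a graph on the at most $3N$ points $\psi(c_1),\dots,\psi(c_{2N}),\psi(m_1),\dots,\psi(m_N)$, joining two points when their distance is at most $r_*$. Each edge projects under $u^{\mathsf T}$ to an interval. Let $W$ be the union of these intervals.

The projected edges of any spanning forest cover $W$. Such a forest has fewer than $3N$ edges and can be chosen independently of $u$. As $\mathbb E|u^{\mathsf T}a|\le\|a\|$ for fixed $a$, the expected length of $W$ is at most $3Nr_*$.

The difference $|F(t)-F_0(t)|$ is at most the conditional probability that $t$ lies between $u^{\mathsf T}\psi(G)$ and $u^{\mathsf T}\psi(m_{\boldsymbol n})$. On $A$, Lemma 1 shows that $\psi(G)$ is a vertex within $r_*$ of $\psi(m_{\boldsymbol n})$. The interval between their projections is then a single point or a subset of $W$.

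Split the integral in (16) over $W$ and its complement. Using $\|\psi(G)-\psi(m_{\boldsymbol n})\|\le\|s\|$ and (15), we get

$$\mathbb EI\le3Nr_*\tau+\mathbb E\big[\|s\|\mathbf 1_{A^c}\big]\le16Nr_*/\sqrt T.$$

Put $\epsilon_0=48Nr_*/(\eta\sqrt T)$ and $\mathcal B=\{l:|y_l-u_l^{\mathsf T}h|>\epsilon_0\}$. By (16) and Markov's inequality, each $l$ lies in $\mathcal B$ with probability at most $2\eta$. A second use of Markov's inequality gives $|\mathcal B|\le K/256$ with probability at least $1-512\eta$.

*Step 5: decoding.* Let $U$ be the $K\times M$ matrix with rows $u_l^{\mathsf T}$. We use two facts, valid for every $a>0$.

- With probability at least $1-2e^{-Ka^2/2}$, all $z$ satisfy $\|Uz\|_1\ge K\big(\sqrt{2/\pi}-4\sqrt{M/K}-a\big)\|z\|$ [15, Lemma 2.1].
- With probability at least $1-e^{-a^2/2}$, we have $\|U\|\le\sqrt K+\sqrt M+a$ [16].

Take $a=1/5$ in the first and $a=\sqrt K/2$ in the second. With probability at least $1-\eta$, all $z$ then satisfy $\|Uz\|_1\ge K\|z\|/2$ and $\|Uz\|\le2\sqrt K\|z\|$.

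Put $b=U(\hat h-h)$ and $\zeta=y-Uh$, where now $y=(y_1,\dots,y_K)$. Optimality in (10) gives $\|\zeta-b\|_1\le\|\zeta\|_1$. Use $|\zeta_l-b_l|\ge|b_l|-|\zeta_l|$ outside $\mathcal B$, and $|\zeta_l-b_l|\ge|\zeta_l|-|b_l|$ on $\mathcal B$. Together with Cauchy–Schwarz, this yields

$$\frac K2\|\hat h-h\|\le\|b\|_1\le2K\epsilon_0+2\sum_{l\in\mathcal B}|b_l|\le2K\epsilon_0+\frac K4\|\hat h-h\|.$$

Hence $\|\hat h-h\|\le8\epsilon_0$. The failure probabilities in Steps 1, 4 and 5 sum to $514\eta$. ■

**Lemma 4** (SAFEGUARDED GRADIENT). *In either mode, with probability at least $1-2^{-17}$,*

$$\|\hat g-g\|^2\le\frac CT\min\{v,\Gamma\varsigma^2\}.\tag{17}$$

*Proof.* Let $\hat p_n$ be the cluster frequencies in block 4. By Chernoff's bound, $\hat p_n\ge p_n/2$ for all $n$, except with probability $Ne^{-Tp_{\min}/8}\le\eta$. By Markov's inequality, except with probability $3\eta$, block 4 also satisfies

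$$\frac1T\sum_j\|s_j\|^2\le\frac{\varsigma^2}\eta,\qquad\|\bar G-g\|^2\le\frac v{\eta T},\qquad\hat v\le\frac v\eta.$$

Let $v_b=\sum_np_n\|m_n-g\|^2$. The empirical variance of the vectors $m_{n_j}$ is $\min_a\sum_n\hat p_n\|m_n-a\|^2\ge v_b/2$. The empirical standard deviation is a seminorm, so $\sqrt{\hat v}\ge\sqrt{v_b/2}-\varsigma/\sqrt\eta$. Consequently

$$\sqrt v\le\sqrt{v_b}+\varsigma\le\sqrt{2\hat v}+3\varsigma/\sqrt\eta.$$

The safeguard ball has radius $\sqrt{2\hat v/(\eta T)}$, so $g$ lies within $3\varsigma/(\eta\sqrt T)$ of it. Since projection is 1-Lipschitz,

$$\|\hat g-g\|\le\|g^\circ-g\|+3\varsigma/(\eta\sqrt T).$$

Since $\hat g$ belongs to the ball, we also have $\|\hat g-g\|\le3\sqrt v/(\eta\sqrt T)$. Now apply Lemma 2 or 3, and note that $\Gamma\ge1$ and $518\eta\le2^{-17}$. ■

**Lemma 5** (ONE EPOCH). *There is a number $B$ with $B^2=C\mu V(T)/\nu$ such that, from any $w$, the proposal $z$ satisfies*

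$$\|w^\star-z\|\le\tfrac12\max\{\|\widetilde w\|,B\}\tag{18}$$

*with probability at least $1-2^{-16}$.*

*Proof.* Put $\varepsilon=\hat g-g$ and $a_j=\mathbb E[\|w^\star-z_j\|^2\mid\hat g]$. The direction in (11) has conditional mean $\nabla J(z_{j-1})+\varepsilon$ and conditional variance at most $\delta^2\|z_{j-1}-w\|^2$. Its conditional second moment is therefore at most

$$4\delta^2\|w^\star-z_{j-1}\|^2+2\delta^2\|\widetilde w\|^2+2\|\varepsilon\|^2.$$

Strong convexity and Young's inequality give

$$a_j\le\Big(1-\tfrac32\mu\nu+4\mu^2\delta^2\Big)a_{j-1}+2\mu^2\delta^2\|\widetilde w\|^2+\Big(\frac{2\mu}\nu+2\mu^2\Big)\|\varepsilon\|^2.$$

For $c\le1/8$, the first coefficient is at most $1-\mu\nu$ and the last is at most $3\mu/\nu$. Iterating,

$$a_{16T}\le(e^{-16}+2c)\|\widetilde w\|^2+3\|\varepsilon\|^2/\nu^2.\tag{19}$$

By (5) and (6), we have $v\le2(\sigma_{\rm in}^2+\sigma_{\rm bet}^2)+2\delta^2\|\widetilde w\|^2$ and $\varsigma^2\le\sigma_{\rm in}^2+\beta^2\|\widetilde w\|^2$. On the event (17), the bound $1/T\le\mu\nu$ and (13) imply

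$$\frac{\|\varepsilon\|^2}{\nu^2}\le\frac{C\mu}\nu\Big((\delta^2+\Gamma\beta^2)\|\widetilde w\|^2+V(T)\Big)\le Cc\|\widetilde w\|^2+\frac{C\mu}\nu V(T).$$

By Markov's inequality, $\|w^\star-z\|^2\le2^{17}a_{16T}$ except with probability $2^{-17}$. Since $2^{17}e^{-16}<1/16$, a small enough $c$ and a suitable $B$ give $\|w^\star-z\|^2\le(\|\widetilde w\|^2+B^2)/8$. This implies (18). ■

**Theorem 1** (STABILITY WITH HIDDEN CLUSTERS). *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1–3 hold, with any $\lambda\in[0,1]$ and $q\in[2,\infty]$, and let $\mu$ satisfy (13). Then, for every $w_0$, every $\rho_0>0$ and all $i\ge0$, Algorithm 1 satisfies*

$$\mathbb E\|\widetilde w_i\|^2\le19\,e^{-\mu\nu i/400}\Big(\frac{\|\widetilde w_0\|^3}{\rho_0}+\rho_0^2\Big)+\frac{C\mu}\nu\min\{\sigma_{\rm in}^2+\sigma_{\rm bet}^2,\ \Gamma\sigma_{\rm in}^2\}.\tag{20}$$

*Proof.* With $B$ from Lemma 5, define

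$$f=(\|\widetilde w\|-B)_+,\qquad\Phi=\frac{f^3}\rho+\frac{\rho^2}{512}.$$

Considering the cases $\rho\le8f$ and $\rho>8f$ shows that $f^2\le8\Phi$. Primes denote values after one epoch.

Whatever the proposal is, $f'\le f+\rho$ and $\rho/2\le\rho'\le2\rho$. Hence

$$\Phi'\le\frac{2(f+\rho)^3}\rho+\frac{\rho^2}{128}\le\frac{8f^3}\rho+\Big(8+\frac1{128}\Big)\rho^2\le4100\,\Phi.\tag{21}$$

Now suppose that (18) holds, that is, $\|w^\star-z\|\le(f+B)/2$.

*Case $\|z-w\|\le\rho$.* Then $w'=z$, $f'\le f/2$ and $\rho'=\rho/2$. Thus $\Phi'\le\Phi/4$.

*Case $\|z-w\|>\rho$.* The point $w'$ lies on the segment from $w$ to $z$, so $f'\le f$. Hence $\Phi'\le f^3/(2\rho)+\rho^2/128$. Moreover,

$$\rho<\|z-w\|\le\tfrac32(f+B)\le3\max\{f,B\}.$$

If $\rho\le3f$, then $\rho^2/128\le f^3/(4\rho)$. Otherwise $\rho\le3B$, and $\rho^2/128\le B^2/8$.

In both cases $\Phi'\le\frac34\Phi+\frac18B^2$. Combining this with (21) and Lemma 5,

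$$\mathbb E[\Phi'\mid w,\rho]\le\Big(\frac34+\frac{4100}{2^{16}}\Big)\Phi+\frac{B^2}8\le\frac78\Phi+\frac{B^2}8.\tag{22}$$

After $t$ epochs, $\mathbb E\Phi\le(7/8)^t\Phi_0+B^2$. To conclude, use $\|\widetilde w\|^2\le16\Phi+2B^2$, $t=\lfloor i/(20T)\rfloor$ and $T\le2/(\mu\nu)$. ■

The transient in (20) contains no $\sigma_{\rm bet}$. It is at most $38\rho_0^2e^{-\mu\nu i/400}$ when $\rho_0\ge\|\widetilde w_0\|$. Since (22) holds from every state, the method keeps the adaptive ability of a constant step-size scheme. After a change in the cluster distributions, (20) applies again from the next epoch.

For $\lambda=1$ and $q=2$, we recover the exponent and the steady-state bound of [1, Theorem 1] up to absolute constants. The admissible step-size is smaller by at most a factor $O(\log2N)$, because each epoch waits for a label from every cluster.

## 5. STEADY-STATE PERFORMANCE

Letting $i\to\infty$ in (20) proves (3). We now show that this order is optimal.

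Fix $p$, $q$, $\nu$ and two levels $\sigma_{\rm in},\sigma_{\rm bet}$. Let $\mathcal P$ be the class of scalar problems with loss $Q(w;x)=\nu w^2/2-wx$ and cluster probabilities $p$, whose in-cluster noise has $L_q$ norm at most $\sigma_{\rm in}$ and whose between-cluster variance is at most $\sigma_{\rm bet}^2$. These problems satisfy Assumptions 1 and 2 with $\delta=\nu$ and $\beta=0$, and their minimizer is $w^\star=\mathbb Ex/\nu$.

**Theorem 2** (LOWER BOUND). *Let $p_{\min}\ge1/(2N)$ and $i\ge\min\{N^2,4/\lambda\}$. For every estimator $w_i$ based on $i$ observations, there is a problem in $\mathcal P$ on which*

$$\mathbb E|w^\star-w_i|^2\ge2^{-18}\,\frac{V(i)}{\nu^2i}.\tag{23}$$

*This problem can be chosen with $|w^\star|^2\le V(i)/(\nu^2i)$ and with between-cluster variance at most $V(i)$.*

*Proof.* Write $V=V(i)$, and assume $V>0$. We construct two problems whose means are $\pm\sqrt V/(256\sqrt i)$ and whose laws for one observation have $\chi^2$ divergence at most $1/(32i)$.

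The Kullback–Leibler divergence for $i$ observations is then at most $1/32$. By Pinsker's inequality, the total variation distance is at most $1/2$. Any test between the two problems therefore errs with probability at least $1/4$ on one of them. Applying this to the test given by the sign of $w_i$ proves (23). This is Le Cam's two-point argument [17].

*Case $\sigma_{\rm bet}<\sigma_{\rm in}$.* Let $x=\pm\sqrt V/4$ independently of the cluster, with $\mathbb P(x>0)=(1\pm\Delta)/2$ and $\Delta=1/(64\sqrt i)$. The noise is at most $\sqrt V/2\le\sigma_{\rm in}$, and the between-cluster variance is zero. The $\chi^2$ divergence is $4\Delta^2/(1-\Delta^2)\le1/(32i)$.

*Case $\sigma_{\rm bet}\ge\sigma_{\rm in}$.* We place groups of clusters along a line and let each group leak a little mass onto the next.

Put $H=\min\{N,\lfloor2/\sqrt\lambda\rfloor\}$. Then $H\ge2$, $\lambda H^2\le4$ and $H^2\le i$. Divide the clusters into $H$ groups of at least $\lfloor N/H\rfloor$ clusters each. The group probabilities satisfy $\pi_j\ge1/(4H)$. The group index $\boldsymbol j\in\{1,\dots,H\}$, with mean $\bar\jmath$, therefore has variance $\omega\ge(H^2-1)/48\ge H^2/64$. Define

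$$a_j=\frac1\omega\sum_{l\le j}\pi_l(\bar\jmath-l).$$

Then $a_0=a_H=0$, and exchanging the two sums gives $\sum_ja_j=1$. For $0<j<H$,

$$0<a_j\le\frac{\mathbb E(\bar\jmath-\boldsymbol j)_+}\omega\le\frac1{2\sqrt\omega}\le\frac4H.$$

For $0\le\theta\le1/32$, we thus have $\theta a_j\le\pi_j/2$. Define the problem $P_\theta$ by

$$x=\frac{\sqrt V}H(\boldsymbol j+\xi)+x_0,$$

where $\xi\in\{0,1\}$ equals one with probability $\theta a_j/\pi_j$ in each cluster of group $j$. Note that $\mathbb E\xi=\theta$. We compare $P_{\theta_0}$ with $P_{\theta_0-\Delta}$, where

$$\theta_0=\frac1{128}\max\Big\{\lambda H^2,\frac H{\sqrt i}\Big\}\le\frac1{32},\qquad\Delta=\frac H{128\sqrt i}\le\theta_0.$$

The two means differ by $\sqrt V/(128\sqrt i)$. We choose the common shift $x_0$ to make them opposite.

Both problems lie in $\mathcal P$. Indeed, the cluster means lie in an interval of length $\sqrt V$, so their variance is at most $V/4\le\sigma_{\rm bet}^2$. The variable $\xi-\mathbb E[\xi\mid\boldsymbol n]$ is bounded by one and has second moment at most $\theta_0$. Hence

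$$\|s\|_{L_q}^2\le V\theta_0^{2/q}/H^2.$$

This is at most $\sigma_{\rm in}^2$ because $H^2\theta_0^{-2/q}\ge\Gamma(i)$. For $H=N$, that inequality follows from the last two entries of (4). For $H<N$, it follows from $H^2\ge1/\lambda$.

It remains to bound the divergence. An unlabelled observation reveals only $\boldsymbol j+\xi$, whose law is

$$\mathbb P(\boldsymbol j+\xi=l)=\pi_l-\theta a_l+\theta a_{l-1}=\pi_l\Big(1+\frac{\theta(l-\bar\jmath)}\omega\Big)\ge\frac{\pi_l}2.$$

Its $\chi^2$ divergence is therefore at most $2\Delta^2/\omega$. For a labelled observation, the divergence relative to $P_{\theta_0}$ is

$$\sum_{j=1}^{H-1}\Delta^2a_j^2\Big(\frac1{\theta_0a_j}+\frac1{\pi_j-\theta_0a_j}\Big)\le\frac{2\Delta^2}{\theta_0}.$$

The divergence per observation is thus at most

$$2\Delta^2\Big(\frac1\omega+\frac\lambda{\theta_0}\Big)\le\frac{384\Delta^2}{H^2}\le\frac1{32i}.\qquad\blacksquare$$

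A steady-state lower bound must fix the convergence speed, since a slower method can have a smaller MSD. The next statement does so. It allows transients of the kind found in (20) and in [1].

**Corollary 1** (OPTIMAL MSD). *Let $p_{\min}\ge1/(2N)$, $\mu\nu\le1$ and $T\ge\min\{N^2,1/\lambda\}$. Put $\rho_0^2=\mu V(T)/\nu$. Suppose that an algorithm satisfies*

$$\mathbb E|\widetilde w_i|^2\le A_1e^{-A_2\mu\nu i}\Big(\rho_0^2+\frac\mu\nu\sum_np_n|\nabla J_n(w^\star)|^2\Big)+E\tag{24}$$

*for all $i$ and all problems in $\mathcal P$ with $|w^\star|\le\rho_0$. Then $E\ge c'\mu V(T)/\nu$, where $c'>0$ depends only on the constants $A_1,A_2>0$.*

*Proof.* Apply Theorem 2 at $i=LT$, for an integer $L\ge4$. By (4), $V(T)\le V(i)\le\sqrt L\,V(T)$. The resulting problem therefore has $|w^\star|\le\rho_0$. Combining (23) and (24), and using $T\le2/(\mu\nu)$, we obtain

$$E\ge\Big(\frac{2^{-19}}L-2A_1\sqrt L\,e^{-A_2L}\Big)\rho_0^2.$$

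The bracket is positive for large $L$. ■

The conditions on $\mu\nu$ and $T$ in the corollary follow from (13). For balanced clusters, the steady-state bound of Theorem 1 is therefore optimal throughout its step-size range.

The restriction $\mu\nu=O(d^2)$ is also necessary when the probabilities are equal and $\lambda=0$, in agreement with [6]. Take noiseless clusters located at $0$ or $1$, with either $\lfloor N/2\rfloor+1$ or $\lfloor N/2\rfloor$ of them at $1$. The $\chi^2$ divergence per sample is at most $5/N^2$. The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [17] then forces a mean-square error of at least $e^{-5i/N^2}/(16N^2\nu^2)$ on one of the two problems. Since $\sigma_{\rm in}=0$, the bound (20) can hold only if $\mu\nu=O(1/N^2)$.

## 6. EXAMPLE AND LIMITATIONS

Consider data augmentation, the application studied in [1]. Each sample is one of $N$ equally likely originals plus a perturbation of norm at most $\epsilon$. Suppose now that the learner knows $N$ but receives only the perturbed samples. If $\nabla Q(w;\cdot)$ is $\ell$-Lipschitz for all $w$, then Assumption 2 holds with $q=\infty$, $\beta=0$ and $\sigma_{\rm in}=2\ell\epsilon$. Under Assumption 1 and for $\mu\le c\min\{\nu/\delta^2,1/(\nu N^2)\}$, Theorem 1 gives an MSD of order $\mu N^2\ell^2\epsilon^2/\nu$. This vanishes with $\epsilon$, wherever the originals lie. In the same setting SGD retains its between-cluster term, and COVER cannot be run.

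Our results concern orders of magnitude, and we report no simulations. The absolute constants are large and have not been optimized. The inner recursion uses two gradients per sample and is not accelerated. The lower bound requires $p_{\min}\ge1/(2N)$. Finally, $d\ge1/D$ when all $p_n$ are multiples of $1/D$, but for general probabilities $d$ can be exponentially small in $N$. This narrows the step-size range of Mode U, although $d$ does not enter the bound (20).

## 7. REFERENCES

[1] K. Yuan, B. Ying, and A. H. Sayed, "COVER: A cluster-based variance reduced method for online learning," in *Proc. ICASSP*, 2019, pp. 3102–3106.

[2] A. Bietti and J. Mairal, "Stochastic optimization with variance reduction for infinite datasets with finite sum structure," in *Proc. NIPS*, 2017.

[3] S. Zheng and J. T. Kwok, "Lightweight stochastic optimization for minimizing finite sums with infinite data," in *Proc. ICML*, 2018.

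[4] A. Kulunchakov and J. Mairal, "Estimate sequences for stochastic composite optimization: Variance reduction, acceleration, and robustness to noise," *J. Machine Learning Research*, vol. 21, 2020.

[5] Y. Arjevani, A. Daniely, S. Jegelka, and H. Lin, "On the complexity of minimizing convex finite sums without using the indices of the individual functions," arXiv:2002.03273, 2020.

[6] Y. Arjevani, "Limitations on variance-reduction and acceleration schemes for finite sums optimization," in *Proc. NIPS*, 2017.

[7] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NIPS*, 2013.

[8] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," in *Proc. COLT*, 2015.

[9] J. M. Robins, A. Rotnitzky, and L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *J. American Statistical Association*, vol. 89, 1994.

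[10] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, 1985.

[11] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Information Theory*, vol. 51, 2005.

[12] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," in *Proc. STOC*, 2007.

[13] A. S. Bandeira, K. Scheinberg, and L. N. Vicente, "Convergence of trust-region methods based on probabilistic models," *SIAM J. Optimization*, vol. 24, 2014.

[14] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, 1990.

[15] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete & Computational Geometry*, vol. 51, 2014.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.

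[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009, ch. 2.
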